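\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\thm}[1]{\par\bigskip\noindent\textbf{#1.}\ }

\begin{document}
\title{Pseudo best estimators under weak, strong and negative spatial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pseudo best estimator (PBE) for linear regression on a lattice, that is, generalized least squares computed from a working spectral density $g$ when the true one is $f$. Hirano (2012) found its asymptotic covariance matrix on a square for positive, continuous, axially symmetric $f$ and separable autoregressive $g$. He left strong dependence open. We extend his formula to general sampling sets in any dimension $d$ and to nonseparable, possibly unbounded densities. Our boundary condition on the regressors is necessary on cubes. We then derive the asymptotic covariance matrix on a cube of side $N$ when $f$ and $g$ behave like $|\lambda|^{-a}$ and $|\lambda|^{-b}$ at the origin. For trends, the limit is given by a variational problem on the unit cube whenever $b-a<1$, and separable singularities are also covered. The threshold is sharp: the variance of the PBE of the mean has exact order $N^{a-d}$, $N^{a-d}\log N$ or $N^{b-d-1}$ according as $b-a$ is less than, equal to or greater than one.
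\end{abstract}

\section{Introduction}

In regression with spatially correlated errors, the generalized least squares estimator (GLSE) requires a covariance matrix that is usually unknown and is costly to invert. Replacing it by a convenient working matrix gives a pseudo best estimator (PBE). For processes on the line, the asymptotic theory goes back to Grenander and Rosenblatt (1957), Rozanov and Kozlov (1969), Holevo (1969, 1971), Amemiya (1973) and Engle (1974); see Ibragimov and Rozanov (1978, Chapter VII).

On the planar lattice, Yajima and Matsuda (2008) studied the least squares estimator (LSE) and the GLSE. Hirano (2012) derived a sandwich formula for the PBE. His proof uses the explicit inverse of a Kronecker product of autoregressive covariance matrices, and it requires a positive, continuous and axially symmetric error spectrum. He proposed strongly dependent fields as a topic for further work.

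For time series whose spectrum has a pole or a zero, the LSE and GLSE were analysed by Adenstedt (1974), Samarov and Taqqu (1988), Yajima (1988, 1991) and Dahlhaus (1995). Ginovyan (2026) surveys this literature, including the work of Rasulov and Holevo on pseudo best estimators of the mean. In higher dimensions, Lahiri and Robinson (2016) treated the sample mean and found edge effects under negative dependence. The reciprocal variance of the GLSE of a mean is a capacity, and scaling limits of such capacities are studied by Feldheim, Feldheim and Muirhead (2026). These results for fields have either $g$ constant or $g=f$. We know of no earlier limit theorem for $d\ge2$ with a general singular working spectrum different from the true one.

This paper makes three contributions. First, we prove Hirano's formula in every dimension without separability, autoregressive structure or axial symmetry, and we identify the condition on the regressors that it needs on cubes. Second, we obtain the asymptotic covariance matrix when the true and working spectra have different singularities, for trends alone and for trends together with general regressors. Third, we show that the restriction on the two exponents is sharp, and we find the order of the variance of the estimated mean beyond it.

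The first result rests on the classical description of the PBE as a projection. This controls the weights of the estimator only in the norm defined by $g$, whereas the variance is their norm under $f$. The other results need a stronger estimate, uniform in the sample size, which is Lemma \ref{stab}. Its proof adapts to the lattice the localized translations of Savar\'e (1998), which Borthagaray and Nochetto (2023) applied to the fractional Laplacian. Sharpness follows from a discrete identity of Rellich--Pohozaev type.

Section 2 defines the model and the estimators. Section 3 recalls Hirano's theorem and states our results. Section 4 compares the estimators in examples, and Section 5 concludes. The lemmas are proved in Appendix A and the theorems in Appendix B.

\section{Linear regression model and some estimators}

Let $P_N\subset\Z^d$, $d\ge1$, be finite sets. By \emph{the cube} we mean $P_N=\{1,\dots,N\}^d$. We observe
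\[
y_t=X_t'\beta+\epsilon_t,\qquad t\in P_N,
\]
where $X_t=(x_{t,1},\dots,x_{t,p})'$ is nonrandom and may depend on $N$. The errors form a real stationary field with mean zero and spectral density $f$ on $\Pi^d=(-\pi,\pi]^d$, which we regard as a torus. Let $g$ be an even, integrable, almost everywhere positive function on $\Pi^d$. Put
\[
\Sigma=\Big(\int_{\Pi^d}e^{i(s-t)'\lambda}f(\lambda)\,d\lambda\Big)_{s,t\in P_N},\qquad
\tS=\Big(\int_{\Pi^d}e^{i(s-t)'\lambda}g(\lambda)\,d\lambda\Big)_{s,t\in P_N}.
\]
With $X$ the design matrix, the PBE is $\hat\beta_{PBE}=(X'\tS^{-1}X)^{-1}X'\tS^{-1}y$. Its covariance matrix is
\[
V_N=(X'\tS^{-1}X)^{-1}\,X'\tS^{-1}\Sigma\tS^{-1}X\,(X'\tS^{-1}X)^{-1}.
\]
The choice $g=f$ gives the GLSE, and a constant $g$ gives the LSE.

Vectors indexed by $P_N$ are extended by zero to $\Z^d$. We write $\hat u(\lambda)=\sum_tu_te^{it'\lambda}$, so that $u'\Sigma v=\int\hat u\,\overline{\hat v}\,f\,d\lambda$ for real $u,v$. Fourier transforms on $\R^d$ use the same sign. The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ means that a ratio lies between two such constants.

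\section{Asymptotic properties of $\hat\beta_{PBE}$}

Let $x_k$ be the $k$th column of $X$. Put $z_k=x_k/\|x_k\|$ and $D_N=\mathrm{diag}(\|x_1\|,\dots,\|x_p\|)$. We use the following assumptions on the regressors.

\medskip\noindent
(A1) For all $h\in\Z^d$ and $k,l$, the limit $R_{kl}(h)=\lim_N\sum_tz_{t+h,k}z_{t,l}$ exists, and $R(0)$ is nonsingular.

\medskip\noindent
(A2) For all $h\in\Z^d$ and $k$, $\ \sum_{t\in P_N,\ t+h\notin P_N}z_{t,k}^2\to0$.

\medskip
Under (A1), the matrix measures $dM^{(N)}_{kl}=(2\pi)^{-d}\overline{\hat z_k}\hat z_l\,d\lambda$ converge weakly to the regression spectral measure $M$, whose Fourier coefficients are the $R(h)$. Write $m_N=\mathrm{tr}\,M^{(N)}$, $m=\mathrm{tr}\,M$ and
\[
S(f,g)=(2\pi)^d\Big(\int\frac{dM}{g}\Big)^{-1}\Big(\int\frac{f}{g^2}\,dM\Big)\Big(\int\frac{dM}{g}\Big)^{-1}.
\]

\thm{Theorem 0 (Hirano 2012, Theorem 4)}
Let $d=2$ and let $P_N$ be the cube. Assume the two-dimensional Grenander conditions, which include (A1), and assume $N\max_tz_{t,k}^2\to0$ for each $k$. Let $f$ be positive, continuous and even in each coordinate. Let $g$ be a product of the spectral densities of two causal autoregressions. Then $D_NV_ND_N\to S(f,g)$.

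\bigskip
Our first theorem replaces the hypotheses on $f$ and $g$ by the following one.

\medskip\noindent
(A3) $\inf g>0$ and $f\le Cg$. Both functions are continuous at $m$-almost every point. There is a trigonometric polynomial $q_0$, nonzero $m$-almost everywhere, such that $g|q_0|^2$ is bounded.

\thm{Theorem 1}
(i) For any $d$ and any finite sets $P_N$, (A1)--(A3) imply $D_NV_ND_N\to S(f,g)$.

(ii) Let $P_N$ be the cube and assume (A1). If this convergence holds for all the separable autoregressions $f=g=(2\pi)^{-d}|1-\frac12e^{ih\lambda_j}|^{-2}$, $h\ge1$, $1\le j\le d$, then (A2) holds.

\bigskip
Theorem 0 is a special case. Indeed, a boundary layer of the square has $O(N)$ points, so (A2) holds, and (A3) holds with $q_0=1$. Taking $g=f$ gives the limit for the GLSE for every positive continuous $f$ on the torus. No unilateral representation of the errors is needed, so this covers the isotropic Mat\'ern fields for which Hirano (2012) left the efficiency of the LSE open.

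Trends have their regression spectrum at the origin. If $f$ or $g$ has a pole or a zero there, then $S(f,g)$ no longer describes the limit. Call $\bm a=(a_0,\dots,a_d)$ \emph{admissible} if $a_j<1$ for $j\ge1$ and $a:=a_0+\dots+a_d<d$. With $\br\xi=1+|\xi|$, put
\[
\omega_{\bm a}(\lambda)=|\lambda|^{-a_0}\prod_{j=1}^d|\lambda_j|^{-a_j},\qquad
W_{\bm a}(\xi)=\br\xi^{-a_0}\prod_{j=1}^d\br{\xi_j}^{-a_j}.
\]
Admissibility makes $\omega_{\bm a}$ locally integrable. Let $\bm a$ and $\bm b$ be admissible, with sums $a$ and $b$.

\medskip\noindent
(A4) $f\le C\omega_{\bm a}$, and $r^{-a}f(\xi/r)\to f_\infty(\xi)$ almost everywhere as $r\to\infty$.

\medskip\noindent
(A5) $g\asymp\omega_{\bm b}$, and $r^{-b}g(\xi/r)\to g_\infty(\xi)$ almost everywhere as $r\to\infty$. On the part of the torus where all $\lambda_j\ne0$, $g$ is locally Lipschitz and $|\lambda_j\partial_jg|\le Cg$ for each $j$.

\medskip
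Positive exponents describe strong dependence, and negative exponents describe negative dependence. No smoothness of $f$ is assumed. Condition (A5) holds for Hirano's working models, with $\bm b=0$. It also holds for their products with $\prod_j|1-e^{i\lambda_j}|^{-b_j}$, which keep the Kronecker structure, and with $\{\sum_j(1-\cos\lambda_j)\}^{-b_0/2}$. We speak of \emph{point singularities} when $a_j=b_j=0$ for all $j\ge1$.

A \emph{trend design} is $x_{t,k}=\varphi_k(t/N)$, where the real functions $\varphi_k\in C_c^\infty(\R^d)$ are linearly independent on $Q=[0,1]^d$. Monomials have this form after scaling by powers of $N$. Let $H$ be the space of real distributions $u$ supported in $Q$ with $\int|\hat u|^2W_{\bm b}<\infty$. Lemma \ref{conv} shows that there is a unique $u_k\in H$ such that
\begin{equation}\label{var}
\int_{\R^d}\hat u_k\,\overline{\hat v}\,g_\infty\,d\xi=\int_Q\varphi_kv\,ds\qquad\text{for all real }v\in C_c^\infty((0,1)^d).
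\end{equation}
Define
\[
A_{kl}=\int_{\R^d}\hat u_k\overline{\hat u_l}\,g_\infty\,d\xi,\qquad
B_{kl}=\int_{\R^d}\hat u_k\overline{\hat u_l}\,f_\infty\,d\xi .
\]
Theorems 2--4 are our main results.

\thm{Theorem 2}
Let $P_N$ be the cube and let $X$ be a trend design. Assume (A4), (A5) and
\[
\kappa:=b_0-a_0+\sum_{j=1}^d\max(b_j-a_j,0)<1 .
\]
Then $A$ is positive definite, $B$ is finite, and
\[
N^{d-a}V_N\to A^{-1}BA^{-1}.
\]

\bigskip
To combine trends with general regressors, we must keep the latter away from the singularity. As in Yajima (1991), this takes a condition on $M^{(N)}$. Put $\ell(\lambda)=|\lambda|+1/N$.

\medskip\noindent
(A6) $\displaystyle\lim_{\delta\to0}\limsup_{N\to\infty}\int_{|\lambda|<\delta}(1+\ell^{a}+\ell^{2b-a})\,dm_N=0$.

\medskip\noindent
When $0\le a\le2b$, this says only that $M(\{0\})=0$.

\thm{Theorem 3}
Let $P_N$ be the cube. Assume (A4) and (A5) with point singularities and $|a-b|<1$, and let $f$ and $g$ be continuous away from the origin. Let $X=(X_1,X_2)$, where $X_1$ is a trend design and $X_2$ satisfies (A1), (A2) and (A6). Define $D_N$ and $M$ from $X_2$, and put $\Delta_N=\mathrm{diag}(N^{(d-a)/2}I,\,D_N)$. Then
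\[
\Delta_NV_N\Delta_N\to\begin{pmatrix}A^{-1}BA^{-1}&0\\0&S(f,g)\end{pmatrix}.
\]
Either block of regressors may be absent.

\thm{Theorem 4}
Let $P_N$ be the cube.

(i) Let $p=1$ and $x_t=1$. Let $f\asymp|\lambda|^{-a}$ with $a<d$, and let $g$ satisfy (A5) with $\bm b=(b,0,\dots,0)$. Then
\[
V_N\asymp\begin{cases}N^{a-d},&b-a<1,\\ N^{a-d}\log N,&b-a=1,\\ N^{b-d-1},&b-a>1.\end{cases}
\]

(ii) Let $d=2$, $f=|\lambda|^{-a}$ with $1\le a<2$, and $g=(2\pi)^{-2}|1-\frac12e^{i\lambda_1}|^{-2}$, so that $b=0$. There is a regressor, depending on $N$ and satisfying (A1), (A2) and (A6), for which $D_N^2V_N\to\infty$, while the normalized variance of the LSE has a finite limit.

\bigskip
Thus the bound $\kappa<1$ in Theorem 2 cannot be relaxed for point singularities, and neither side of $|a-b|<1$ can be relaxed in Theorem 3. For constant $g$, the threshold $a=-1$ in (i) is the one at which Lahiri and Robinson (2016) found edge effects for the sample mean. Theorem 4 gives the threshold for every working exponent.

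\section{Examples}

\paragraph{Short-memory working models.}
Suppose that $g$ satisfies (A5) with $\bm b=0$ and is continuous at the origin. Then $H=L^2(Q)$ and $u_k=\varphi_k1_Q/\{(2\pi)^dg(0)\}$. The factor $g(0)$ cancels in $A^{-1}BA^{-1}$. Under the assumptions of Theorem 2, a separable autoregressive PBE of a trend therefore has the same limit as the LSE.

This limit need not be efficient. Take $x_t=1$, and let $f$ satisfy (A5) with $f_\infty=|\xi|^{-a}$, $0<a<d$. By Theorem 2 with $g=f$, the limit for the GLSE is the minimum of $\int|\hat v|^2f_\infty$ over $v\in H$ with $\hat v(0)=1$. The LSE corresponds to $v=1_Q$. By (\ref{var}), the minimizer has a constant Riesz potential inside $Q$. However, the continuous function $s\mapsto\int_Q|s-t|^{a-d}dt$ is $2^{d-a}$ times as large at the centre as at a vertex. Hence the LSE and these PBEs are strictly inefficient.

\paragraph{Polynomial plus harmonic trend.}
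Let $d=2$ and $x_t=1+\cos(\pi t_1/2)\cos(\pi t_2/2)$. Hirano (2012) found the separable PBE to be nearly efficient for this regressor in most of his short-memory simulations. Now let $f$ and $g$ both satisfy (A5) with point singularities, where $0<a<1$ and $0\le b<a+1$. Assume that they are even in each coordinate and continuous away from the origin.

The normalized harmonic part has transform $O(1/N)$ near the origin, so it satisfies (A6). Put $\lambda^*=(\pi/2,\pi/2)$. The limits (\ref{joint}) in the proof of Theorem 3, applied to the pairs $(g,g)$ and $(f,g)$, give
\[
x'\tS^{-1}x\sim AN^{2-b}+\frac{N^2}{16\pi^2g(\lambda^*)},\qquad
x'\tS^{-1}\Sigma\tS^{-1}x\sim BN^{2+a-2b}+\frac{N^2f(\lambda^*)}{16\pi^2g(\lambda^*)^2}.
\]
If $a/2<b<a+1$, then $N^2V_N\to16\pi^2f(\lambda^*)$. This range includes the GLSE, so the PBE is fully efficient even though its exponent may be wrong. If $b=0$, then $V_N\asymp N^{a-2}$, and the efficiency tends to zero.

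\paragraph{Too much memory.}
Let the errors be white noise, let $d\ge2$, and take a working model with a point singularity of exponent $1<b<d$. By Theorem 4, the PBE of the mean has variance of order $N^{b-d-1}$ instead of $N^{-d}$. For white noise on the line this loss of rate cannot occur, because integrability forces $b<1$.

\section{Conclusion and future studies}

For bounded continuous spectra, the sandwich formula for the PBE on a cube depends on one further property of the regressors: their boundary layers must be negligible. For singular spectra, the limit for trends is determined by (\ref{var}), and with point singularities it is valid as long as the working exponent exceeds the true one by less than one.

Three questions remain. At and beyond the threshold we have found the order of the variance but not its constant. Theorems 2--4 concern cubes, and other regions would need a different localization. Finally, $g$ is fixed throughout, and the effect of estimating it has not been treated.

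\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A : Technical Lemmas}

In this appendix $P_N$ is the cube and (A5) holds. Let $\T_N$ be the torus $N\Pi^d$, with $|\xi|$ and $|\xi_j|$ computed from the representative in $N\Pi^d$. Put
\[
f_N(\xi)=N^{-a}f(\xi/N),\qquad g_N(\xi)=N^{-b}g(\xi/N),\qquad W=W_{\bm b}.
\]
For $u,v\in\ell^2(\Z^d)$, define
\[
\tilde u(\xi)=\hat u(\xi/N),\qquad\|u\|_V^2=\int_{\T_N}|\tilde u|^2V\,d\xi,\qquad[u,v]=\int_{\T_N}\tilde u\,\overline{\tilde v}\,g_N\,d\xi .
\]
A \emph{power weight} is a function $V=W_{\bm\alpha}$ with any $\bm\alpha\in\R^{d+1}$. It satisfies
\begin{equation}\label{temp}
V(\xi+\eta)\le C\br\eta^nV(\xi),\qquad\eta\in\R^d.
\end{equation}
Here and below, $n$ is an exponent independent of $N$ that may change from line to line.

For measurable $G$, put
\[
K_V(G)=\sup_\xi\frac1{V(\xi)}\int_{[-1,1]^d}|G(\xi+\eta)|\,d\eta .
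\]
Then
\begin{equation}\label{cell}
K_W(g_N)\le C,\qquad\text{and}\qquad K_{W_{\bm a}}(f_N)\le C\ \text{ if }f\le C\omega_{\bm a}.
\end{equation}
For bounded $\xi$ this is local integrability. For large $\xi$, use $|\xi+\eta|\asymp\br\xi$ and the bound $\int_{-1}^1|\xi_j+s|^{-\alpha}ds\le C\br{\xi_j}^{-\alpha}$ for $\alpha<1$.

For $\chi\in C_c^\infty$, write $\chi(s)=\int\check\chi(\eta)e^{i\eta's}d\eta$. Then
\begin{equation}\label{mult}
\big(\chi(\cdot/N)u\big)^\sim(\xi)=\int\check\chi(\eta)\,\tilde u(\xi+\eta)\,d\eta .
\end{equation}
The same holds, with a one-dimensional integral, when $\chi$ depends on one coordinate only. By (\ref{temp}) and Minkowski's inequality, multiplication by $\chi(\cdot/N)$ is bounded in $\|\cdot\|_V$ for every power weight, uniformly in $N$. Parseval's identity gives
\begin{equation}\label{dual}
|x'v|\le(2\pi N)^{-d}\|x\|_{1/V}\|v\|_V,
\end{equation}
with equality when $\tilde x=V\tilde v$.

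Given a real $x\in\ell^2(\Z^d)$, its \emph{weight vector} is $w=N^{b-d}\tS^{-1}(x|_{P_N})$. It is characterized by
\begin{equation}\label{normal}
[w,v]=x'v\qquad\text{for all real }v\text{ supported in }P_N .
\end{equation}

The first lemma collects inequalities of Plancherel--P\'olya and Logvinenko--Sereda type.

\begin{lemma}\label{pp}
Let $V$ be a power weight, let $\rho=\br\xi^\theta$ with $\theta\in\R$, and let $u$ be a complex vector supported in $P_N$. Then
\begin{enumerate}
\item[(i)] $|\tilde u(\xi)|^2+|\nabla\tilde u(\xi)|^2\le C\|u\|_V^2/V(\xi)$;
\item[(ii)] $\|u\|_{|G|}^2\le CK_V(G)\|u\|_V^2$;
\item[(iii)] $\|u\|_{g_N\rho}\asymp\|u\|_{W\rho}$.
\end{enumerate}
The same holds on $\R^d$, with $g_\infty$ in place of $g_N$, for distributions supported in $Q$ with finite weighted norm.
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty$ equal to one near $Q$. By (\ref{mult}), $\tilde u(\xi)=\int\check\psi(\eta)\tilde u(\xi+\eta)d\eta$. The gradient is given by the same formula with $-\nabla\check\psi$. The Cauchy--Schwarz inequality, (\ref{temp}) and the rapid decay of $\check\psi$ and $\nabla\check\psi$ give (i).

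The same representation gives
\[
\|u\|_{|G|}^2\le C\int_{\T_N}|\tilde u(\zeta)|^2\int_{\R^d}|\check\psi(\eta)||G(\zeta-\eta)|\,d\eta\,d\zeta .
\]
Splitting $\R^d$ into unit cubes bounds the inner integral by $CK_V(G)V(\zeta)$. This proves (ii), and with (\ref{cell}) it proves the upper bound in (iii).

Let $E=\{\min_j|\xi_j|<\delta\}$. Since $K_{W\rho}(W\rho1_E)\le C\delta$, part (ii) shows that for a small fixed $\delta$ the set $E$ carries at most half of $\|u\|_{W\rho}^2$. Outside $E$ we have $g_N\ge cW$. This proves the lower bound. The argument on $\R^d$ is identical.
\end{proof}

Fix a real $\chi\in C_c^\infty(\R)$ with $\chi=0$ on $[-1,0]$ and $\chi=1$ on $[1,2]$. For a coordinate $j$ and an integer $1\le h\le N$, let $(\tau_hu)_t=u_{t-he_j}$, and let $\chi$ act as multiplication by $\chi(t_j/N)$. Define
\begin{align*}
v_{j,h}&=(w-\tau_hw)+\chi(\tau_hw-\tau_{-h}w),\\
I_j(h)&=\int_{\T_N}|\tilde w|^2g_N\{1-\cos(h\xi_j/N)\}\,d\xi,\\
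k_h(s)&=(N/h)\sin(hs/N),\\
\Lambda_h(\xi,\eta)&=k_h(\xi_j+\eta)g_N(\xi)-k_h(\xi_j)g_N(\xi+\eta e_j).
\end{align*}

\begin{lemma}\label{key}
Let $w$ be the weight vector of $x$. Then $I_j(h)=x'v_{j,h}-J_j(h)$, where
\begin{equation}\label{J}
J_j(h)=\frac{ih}N\int_\R\check\chi(\eta)\int_{\T_N}\Lambda_h(\xi,\eta)\,\tilde w(\xi+\eta e_j)\,\overline{\tilde w(\xi)}\,d\xi\,d\eta .
\end{equation}
Uniformly in $h$, we have $K_W(\Lambda_h(\cdot,\eta))\le C\br\eta^n$ and $|J_j(h)|\le C(h/N)\|w\|_W^2$.
\end{lemma}

\begin{proof}
We can write $v_{j,h}=w-(1-\chi)\tau_hw-\chi\tau_{-h}w$. The vector $\tau_hw$ leaves $P_N$ only where $N<t_j\le2N$, and there $\chi=1$. The vector $\tau_{-h}w$ leaves $P_N$ only where $-N<t_j\le0$, and there $\chi=0$. So $v_{j,h}$ is supported in $P_N$. Since $|\tilde w|^2g_N$ is even, $[w,w-\tau_hw]=I_j(h)$. Hence (\ref{normal}) gives
\begin{equation}\label{test}
I_j(h)=x'v_{j,h}-[\chi(\tau_hw-\tau_{-h}w),w].
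\end{equation}
By (\ref{mult}), the last bracket equals
\[
\frac{2ih}N\iint\check\chi(\eta)\,k_h(\xi_j+\eta)g_N(\xi)\,\tilde w(\xi+\eta e_j)\,\overline{\tilde w(\xi)}\,d\xi\,d\eta .
\]
This number is real. Average it with its complex conjugate, substituting $(\xi,\eta)\mapsto(\xi+\eta e_j,-\eta)$ in the conjugate and using $\overline{\check\chi(\eta)}=\check\chi(-\eta)$. The result is (\ref{J}).

We have $|k_h(\xi_j)|\le|\xi_j|$ and $|k_h'|\le1$, so (A5) gives
\begin{equation}\label{der}
|\partial_j(k_hg_N)|\le Cg_N .
\end{equation}
On almost every line in direction $e_j$, the function $g_N$ is integrable. On such a line $k_hg_N$ has one-sided limits at $\xi_j=0$ by (\ref{der}), and these limits vanish, since otherwise $g_N$ would not be integrable. Thus $k_hg_N$ is absolutely continuous on the whole line. Now
\[
\Lambda_h=\{g_N(\xi)+g_N(\xi+\eta e_j)\}\{k_h(\xi_j+\eta)-k_h(\xi_j)\}-\int_0^\eta\partial_j(k_hg_N)(\xi+se_j)\,ds .
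\]
The bound on $K_W(\Lambda_h)$ follows from (\ref{temp}), (\ref{cell}) and (\ref{der}).

Finally, $\tilde w(\cdot+\eta e_j)$ is the transform of a vector supported in $P_N$ whose $W$-norm is at most $C\br\eta^n\|w\|_W$. The Cauchy--Schwarz inequality and Lemma \ref{pp}(ii) therefore bound the inner integral in (\ref{J}) by $C\br\eta^n\|w\|_W^2$. Since $\check\chi$ decays rapidly, the bound on $J_j(h)$ follows.
\end{proof}

\begin{lemma}\label{stab}
Let $|\theta|<1$ and $\rho=\br\xi^\theta$. For every real $x\in\ell^2(\Z^d)$, the weight vector satisfies
\[
\|w\|_{W\rho}\le CN^{-d}\|x\|_{\rho/W}.
\]
\end{lemma}

\begin{proof}
For $\theta=0$, Lemma \ref{pp}(iii) and (\ref{normal}) give $c\|w\|_W^2\le[w,w]=x'w$, and (\ref{dual}) gives the claim.

Let $0<\theta<1$. Put $c_h=N^\theta h^{-1-\theta}$ and $F(s)=\sum_{h=1}^Nc_h(1-e^{ihs/N})$. We have
\begin{equation}\label{F}
\sum_{h=1}^Nc_h\frac hN\le C,\qquad|F(s)|\le C|s|^\theta,\qquad\mathrm{Re}\,F(s)\ge c|s|^\theta\quad(1\le|s|\le\pi N).
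\end{equation}
The first bound uses $\theta<1$. The second holds for all $|s|\le\pi N$: use $|1-e^{ihs/N}|\le\min(2,h|s|/N)$ and split the sum at $h=N/|s|$. For the third, keep only the terms with $h\le\max(1,N/|s|)$, for which $1-\cos(hs/N)\ge2(hs/\pi N)^2$.

Let $v_j=\sum_hc_hv_{j,h}$. The transform of $\sum_hc_h(w-\tau_hw)$ is $F(\xi_j)\tilde w$, and that of $\sum_hc_h(\tau_hw-\tau_{-h}w)$ is $(\overline F-F)(\xi_j)\tilde w$. Since $|F(\xi_j)|\le C\rho$ and multiplication by $\chi$ is bounded,
\[
\|v_j\|_{W/\rho}\le C\|w\|_{W\rho}.
\]
Also $1+\sum_j\mathrm{Re}\,F(\xi_j)\ge c\rho$. Lemmas \ref{pp}(iii) and \ref{key}, together with (\ref{dual}) and (\ref{F}), now give
\begin{align*}
c\|w\|_{W\rho}^2&\le[w,w]+\sum_{j,h}c_hI_j(h)\le C\|w\|_W^2+\sum_j|x'v_j|\\
&\le C\|w\|_W^2+CN^{-d}\|x\|_{\rho/W}\|w\|_{W\rho}.
\end{align*}
By the case $\theta=0$ and $\rho\ge1$, the first term on the right is bounded by a constant times the second. This proves the claim for $0<\theta<1$.

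Let $-1<\theta<0$. Define a real sequence $x^\dagger$ by $\tilde x^\dagger=W\rho\,\tilde w$, and let $w^\dagger$ be its weight vector. Then $\|x^\dagger\|_{1/(W\rho)}=\|w\|_{W\rho}$. By (\ref{normal}), $w'x^\dagger=[w,w^\dagger]=x'w^\dagger$. Hence (\ref{dual}) gives
\[
\|w\|_{W\rho}^2=(2\pi N)^d\,x'w^\dagger\le\|x\|_{\rho/W}\|w^\dagger\|_{W/\rho}.
\]
The case already proved, with exponent $-\theta$, bounds the last factor by $CN^{-d}\|w\|_{W\rho}$.
\end{proof}

\begin{lemma}\label{conv}
Let $x_t=\varphi(t/N)$ with real $\varphi\in C_c^\infty(\R^d)$. Equation (\ref{var}) for $\varphi$ has a unique solution $u\in H$. The weight vector $w$ of $x$ has the following properties.
\begin{enumerate}
\item[(i)] $\|w\|_{W\br\xi^\theta}\le C$ for each $\theta<1$, and $I_j(h)\le Ch/N$ for $1\le h\le N$.
\item[(ii)] If $\kappa<\theta<1$ and $R\ge1$, then $\int_{|\xi|>R}|\tilde w|^2|G|\le CR^{\kappa-\theta}K_{W\br\xi^\kappa}(G)$.
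\item[(iii)] $\tilde w\to\hat u$ uniformly on compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{pp}(iii), $\int\hat u\overline{\hat v}g_\infty$ is an inner product that makes $H$ a Hilbert space. The space $C_c^\infty((0,1)^d)$ is dense in $H$: contract a given element towards the centre of $Q$ and then mollify. Both operations converge in norm, because $W(r\xi)\asymp W(\xi)$ for $1/2\le r\le2$. The functional $v\mapsto\int\varphi v$ is bounded on $H$, so the Riesz representation theorem gives a unique $u$.

For $v\in C_c^\infty(\R^d)$, put $v_N=N^{-d}v(\cdot/N)$. By Poisson summation,
\begin{equation}\label{poisson}
\tilde v_N\to\hat v,\qquad|\tilde v_N(\xi)|\le C_r\br\xi^{-r}\quad\text{on $\T_N$, for every }r.
\end{equation}
Thus $N^{-d}\|x\|_V\le C$ for every power weight $V$, and Lemma \ref{stab} gives the first part of (i). Since $|1-e^{ih\xi_j/N}|\le h|\xi_j|/N$, we have $\|v_{j,h}\|_{W\br\xi^{-2}}\le C(h/N)\|w\|_W$. So $|x'v_{j,h}|\le Ch/N$ by (\ref{dual}), and Lemma \ref{key} gives the second part. Statement (ii) follows from (i) and Lemma \ref{pp}(ii), applied to $G1_{\{|\xi|>R\}}$ with $V=W\br\xi^\theta$.

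By Lemma \ref{pp}(i), the functions $\tilde w$ are locally equicontinuous and bounded by a fixed polynomial. Let $U$ be a locally uniform limit of a subsequence. Fatou's lemma gives $\int|U|^2W<\infty$. Let $v\in C_c^\infty$ be real.

If $v$ is supported outside $Q$, then $\int\tilde w\overline{\tilde v_N}=0$. By (\ref{poisson}) and dominated convergence, $\int U\overline{\hat v}=0$. So $U$ is the transform of an element of $H$.

If $v$ is supported in $(0,1)^d$, then $[w,v_N]=x'v_N\to\int\varphi v$. Since $g_N\le C\omega_{\bm b}$, dominated convergence also gives $[w,v_N]\to\int U\overline{\hat v}g_\infty$. Hence $U=\hat u$, which proves (iii).
\end{proof}

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B : Proofs of Theorems 1--4}

The proofs of Theorems 1 and 3 share a construction. Let $z$ be one of the $z_k$, and put $r=\tS^{-1}z$. Given a trigonometric polynomial $q$, let $z^\circ$ be the restriction of $z$ to those $t$ for which $t+h\in P_N$ for every frequency $h$ of $q$. Define $v$ by
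\begin{equation}\label{v}
\hat v=(2\pi)^{-d}q\,\hat z^\circ .
\end{equation}
Then $v$ is supported in $P_N$, and $\|z-z^\circ\|\to0$ by (A2).

\subsection*{Proof of Theorem 1}

(i) For all $u$ supported in $P_N$ we have $\int\hat r\overline{\hat u}g=(2\pi)^{-d}\int\hat z\overline{\hat u}$. So $(2\pi)^d\hat r$ is the orthogonal projection in $L^2(g)$ of $\hat z/g$ onto the transforms of such $u$. Take $q=q_0q_1$ with $q_1$ a trigonometric polynomial, so that $g|q|^2$ is bounded. Comparison with (\ref{v}) gives
\[
\int\Big|(2\pi)^d\hat r-\frac{\hat z}g\Big|^2g\,d\lambda\le C\sup(g|q|^2)\,\|z-z^\circ\|^2+C\int g\Big|q-\frac1g\Big|^2dm_N .
\]
The last integrand is bounded and continuous $m$-almost everywhere. The last integral therefore tends to
\[
\int\Big|q_1-\frac1{gq_0}\Big|^2g|q_0|^2\,dm .
\]
This can be made arbitrarily small, because $1/(gq_0)\in L^2(g|q_0|^2dm)$ and trigonometric polynomials are dense in that space. Hence $(2\pi)^d\hat r-\hat z/g\to0$ in $L^2(g)$, and also in $L^2(f)$ because $f\le Cg$.

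The functions $1/g$ and $f/g^2$ are bounded and continuous $m$-almost everywhere. Writing $r_k=\tS^{-1}z_k$, we obtain
\begin{equation}\label{two}
r_k'\tS r_l\to(2\pi)^{-d}\int\frac{dM_{kl}}g,\qquad r_k'\Sigma r_l\to(2\pi)^{-d}\int\frac f{g^2}\,dM_{kl}.
\end{equation}
These are the entries of the normalized factors of $V_N$. The first limit matrix is positive definite, because $R(0)$ is and $0<g<\infty$ $m$-almost everywhere. This proves (i).

(ii) For the stated density and $N\ge2h$, the field splits into uncorrelated AR(1) chains with step $he_j$. The inverse covariance matrix of each chain is tridiagonal, with diagonal $(1,\frac54,\dots,\frac54,1)$ and off-diagonal entries $-\frac12$. Therefore
\[
z_k'\Sigma^{-1}z_k=(2\pi)^{-d}\int\frac{dM^{(N)}_{kk}}f-\frac14\sum_{t_j\le h\ \text{or}\ t_j>N-h}z_{t,k}^2 .
\]
The assumed convergence says that the left side has the same limit as the first term on the right. So the sum tends to zero for every $j$ and $h$, which is (A2). \hfill$\Box$

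\subsection*{Proof of Theorem 2}

Let $w_k$ be the weight vector of $\varphi_k(\cdot/N)$. Put
\[
(A_N)_{kl}=w_k'x_l=[w_k,w_l],\qquad(B_N)_{kl}=\int_{\T_N}\tilde w_k\overline{\tilde w_l}\,f_N\,d\xi .
\]
A change of variables gives $w_k'\Sigma w_l=N^{a-d}(B_N)_{kl}$. Hence
\begin{equation}\label{exact}
V_N=N^{a-d}A_N^{-1}B_NA_N^{-1}.
\end{equation}
On $\{|\xi|\le R\}$, the integrals defining $A_N$ and $B_N$ converge by Lemma \ref{conv}(iii) and dominated convergence.

Since $W_{\bm a}\le W\br\xi^\kappa$, (\ref{cell}) gives $K_{W\br\xi^\kappa}(f_N)\le C$, as well as $K_W(g_N)\le C$. By Lemma \ref{conv}(ii), the integrals over $\{|\xi|>R\}$ tend to zero as $R\to\infty$, uniformly in $N$. Thus $A_N\to A$, $B_N\to B$, and $B$ is finite. Finally, $A$ is the Gram matrix of the $u_k$. These are linearly independent by (\ref{var}), because the $\varphi_k$ are linearly independent on $Q$. \hfill$\Box$

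\subsection*{Proof of Theorem 3}

Since $\br{N\lambda}=N\ell(\lambda)$, Lemma \ref{stab} with $\theta=b-\gamma$ reads
\begin{equation}\label{unscaled}
\int\big|(\tS^{-1}x|_{P_N})^\wedge\big|^2\ell^{-\gamma}d\lambda\le C\int|\hat x|^2\ell^{2b-\gamma}d\lambda,\qquad\gamma\in\{a,b\}.
\end{equation}
For $u$ supported in $P_N$, Lemma \ref{pp}(ii) and (\ref{cell}) give
\begin{equation}\label{reg}
\int|\hat u|^2f\le C\int|\hat u|^2\ell^{-a},\qquad\int|\hat u|^2g\le C\int|\hat u|^2\ell^{-b}.
\end{equation}

\emph{Step 1: the block $X_2$.} Note that $\ell^b\le\ell^a+\ell^{2b-a}$. By (A6), $m(\{0\})=0$ and the measure $d\nu=(|\lambda|^b+|\lambda|^{2b-a})\,dm$ is finite. Let $q_0=\{\sum_j(1-\cos\lambda_j)\}^n$, with $n$ so large that $q_0|\lambda|^{-3(|a|+|b|+1)}$ is bounded.

Fix $\varepsilon>0$. By the density argument in the proof of Theorem 1, there is $q=q_0q_1$ with $\int|1-gq|^2d\nu<\varepsilon$. Since $g$ and $\nu$ are even, we may replace $q_1$ by the even part of its real part. Then the vector $v$ in (\ref{v}) is real.

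The vector $\tS(r-v)$ is the restriction to $P_N$ of the $\ell^2$ sequence with transform
\[
\hat z-gq\hat z^\circ=(1-gq)\hat z+gq(\hat z-\hat z^\circ).
\]
For $\gamma\in\{a,b\}$, the function $|gq|^2\ell^{2b-\gamma}$ is bounded uniformly in $N$. So the second term contributes $o(1)$ to the right side of (\ref{unscaled}). For the first term, (A6) and weak convergence give
\[
\int|1-gq|^2\ell^{2b-\gamma}dm_N\to\int|1-gq|^2|\lambda|^{2b-\gamma}dm<\varepsilon .
\]
Together with (\ref{reg}), this yields
\begin{equation}\label{approx}
\limsup_{N\to\infty}\int|\hat r-\hat v|^2(\ell^{-a}+f+g)\,d\lambda\le C\varepsilon,
\end{equation}
where $C$ does not depend on $q$.

The functions $fq^2$ and $gq^2$ are continuous on the torus. Hence $v_k'\Sigma v_l\to(2\pi)^{-d}\int fq^2dM_{kl}$, and likewise for $\tS$ and $g$. Moreover $\int(f+g)|q-1/g|^2dm\le C\varepsilon$. Letting $\varepsilon\to0$ proves (\ref{two}) in the present setting.

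\emph{Step 2: the cross terms.} Consider a sequence of nonnegative functions on $\Pi^d$ with bounded integrals. Say that it \emph{concentrates} if its integral over $\{|\lambda|\ge\delta\}$ tends to zero for every $\delta>0$. Say that it \emph{avoids the origin} if the upper limit of its integral over $\{|\lambda|<\delta\}$ tends to zero with $\delta$. If $|U|^2$ concentrates and $|U'|^2$ avoids the origin, then the Cauchy--Schwarz inequality on these two sets gives $\int|UU'|\to0$.

By (A6), $|\hat z|^2\ell^a$ avoids the origin. So do $|\hat r|^2\ell^{-a}$ and $|\hat r|^2f$, by (\ref{approx}) and the bound $q^2(\ell^{-a}+f)\le C_q|\lambda|$.

For the trends, put $w_k^*=N^{(d-a)/2}w_k$ and $x_k^*=N^{(a-d)/2}\varphi_k(\cdot/N)$. After the substitution $\xi=N\lambda$, Lemma \ref{conv}(i) and (ii) with $\kappa=b-a$ show that $|\hat w_k^*|^2\ell^{-a}$ and $|\hat w_k^*|^2f$ concentrate. By (\ref{poisson}), so does $|\hat x_k^*|^2\ell^a$. Consequently
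\[
z_l'w_k^*\to0,\qquad r_l'x_k^*\to0,\qquad r_l'\Sigma w_k^*\to0 .
\]

\emph{Step 3: conclusion.} Let $Y$ be the matrix with columns $w_k^*$ and $r_l$. It equals $\tS^{-1}X$ times an invertible diagonal matrix. Therefore
\[
\Delta_N(\hat\beta_{PBE}-\beta)=(Y'X\Delta_N^{-1})^{-1}Y'\epsilon .
\]
Steps 1 and 2 and the proof of Theorem 2 give
\begin{equation}\label{joint}
\begin{aligned}
Y'X\Delta_N^{-1}&\to\mathrm{diag}\Big(A,\ (2\pi)^{-d}\int\frac{dM}g\Big),\\
Y'\Sigma Y&\to\mathrm{diag}\Big(B,\ (2\pi)^{-d}\int\frac f{g^2}\,dM\Big).
\end{aligned}
\end{equation}
The first limit is nonsingular, and the theorem follows. \hfill$\Box$

\subsection*{Proof of Theorem 4}

(i) Take $\varphi=1$ near $Q$. Identity (\ref{exact}) and the limit $A_N\to A>0$ do not use $\kappa<1$. It remains to find the order of $B_N$. Let $d\mu_N=|\tilde w|^2g_N\,d\xi$ and $I(h)=\sum_jI_j(h)$. We shall prove that, for some $\varepsilon>0$ and all large $N$,
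\begin{equation}\label{tails}
\mu_N(|\xi|\ge R)\le\frac CR\quad(R\ge1),\qquad\mu_N(|\xi|\ge R)\ge\frac cR\quad(1\le R\le\varepsilon N).
\end{equation}

\emph{Step 1: the upper bound.} For $\pi\le R\le\pi N$, let $L=\lceil\pi N/R\rceil$. If $R\le|\xi_j|\le\pi N$, the formula for the Dirichlet kernel shows that the average of $\cos(h\xi_j/N)$ over $1\le h\le L$ is at most $1/2$. By Lemma \ref{conv}(i),
\[
\mu_N(|\xi_j|\ge R)\le2\max_{h\le L}I_j(h)\le C/R .
\]
Since the total mass $A_N$ is bounded, the first bound in (\ref{tails}) follows.

\emph{Step 2: $(N/h)I_j(h)$ has the same limit along all sequences with $N\to\infty$ and $h/N\to0$.} Along such a sequence $k_h(s)\to s$. By (\ref{mult}) at $\xi=0$ and Lemmas \ref{pp}(i) and \ref{conv}(iii),
\[
\frac Nh\,x'v_{j,h}=2i\int\check\chi(\eta)k_h(\eta)\tilde w(\eta e_j)\,d\eta\to2i\int\check\chi(\eta)\,\eta\,\hat u(\eta e_j)\,d\eta .
\]
In (\ref{J}), for fixed $\eta$, we have $\Lambda_h\to(\xi_j+\eta)g_\infty(\xi)-\xi_jg_\infty(\xi+\eta e_j)$ almost everywhere, with an integrable majorant on compact sets. The contribution of $\{|\xi|>R\}$ is uniformly small, by the Cauchy--Schwarz inequality and Lemmas \ref{key} and \ref{conv}(ii). So the inner integral converges to a limit that does not depend on the sequence. It is bounded by $C\br\eta^n$, so $(N/h)J_j(h)$ also converges to such a limit.

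\emph{Step 3: the value of the limit.} We may now take $h=1$. In this case the derivation of (\ref{test}) remains valid with the multiplier $t_j/(N+1)$ in place of $\chi$, because it equals $0$ at $t_j=0$ and $1$ at $t_j=N+1$. With this choice $x'v_{j,1}=2A_N/(N+1)$. The transform of $t_j(\tau_1w-\tau_{-1}w)$ is $2\partial_j\{k_1(\xi_j)\tilde w\}$. Taking real parts and integrating by parts gives the exact identity
\[
(N+1)I_j(1)=2A_N-\int_{\T_N}|\tilde w|^2\big\{2\cos(\xi_j/N)\,g_N-\partial_j(k_1g_N)\big\}\,d\xi .
\]
As in the proof of Theorem 2, $\int|\tilde w|^2\cos(\xi_j/N)g_N\to A$. The function $g_\infty$ is locally integrable and homogeneous of degree $-b$. So, in the sense of distributions,
\[
\sum_j\partial_j\{k_1(\xi_j)g_N\}\to\mathrm{div}(\xi g_\infty)=(d-b)g_\infty .
\]
By (\ref{der}), the left side is bounded in absolute value by $Cg_N$. Hence Lemma \ref{conv}(ii) lets us insert a smooth cutoff in $\xi$, and Lemma \ref{conv}(iii) lets us replace $|\tilde w|^2$ by the smooth function $|\hat u|^2$. We obtain
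\[
NI(1)\to(d-b)A>0 .
\]
By Step 2, there is $c_0>0$ such that $I(h)\ge c_0h/N$ for all large $N$ and all $1\le h\le c_0N$.

\emph{Step 4: the lower bound.} By Step 1, $\int_{|\xi|<R}|\xi|^2d\mu_N\le CR$. Let $\varepsilon\le\min(c_0,1)$, $1\le R\le\varepsilon N$ and $h=\lfloor\varepsilon N/R\rfloor$. Then
\[
\frac{c_0\varepsilon}{2R}\le I(h)\le\frac{h^2}{2N^2}\int_{|\xi|<R}|\xi|^2d\mu_N+2d\,\mu_N(|\xi|\ge R)\le\frac{C\varepsilon^2}R+2d\,\mu_N(|\xi|\ge R).
\]
A small fixed $\varepsilon$ gives the second bound in (\ref{tails}).

\emph{Step 5: the order of $B_N$.} The part of $B_N$ from $\{|\xi|<1\}$ is bounded, by Lemma \ref{pp}(i). The remaining part is of the order of $\int_{|\xi|\ge1}|\xi|^{b-a}d\mu_N$, and $|\xi|\le\pi\sqrt d\,N$ on $\T_N$. By (\ref{tails}), this integral has order $1$, $\log N$ or $N^{b-a-1}$ according as $b-a<1$, $b-a=1$ or $b-a>1$. Now apply (\ref{exact}).

\medskip
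(ii) Put $\varepsilon_N=(\log N)^{-1/4}$ and
\[
x_t=N^{-1}(-1)^{t_1+t_2}+\varepsilon_NN^{-1/2}\big(1_{\{t_1=1\}}-1_{\{t_1=2\}}\big).
\]
The first part has norm one, and the second has norm $\sqrt2\,\varepsilon_N$. So $\|x\|\to1$, conditions (A1) and (A2) hold, and $M$ is the unit mass at $(\pi,\pi)$.

Near the origin, the transform of the first part is $O(1/N)$. The squared modulus of the transform of the second part is at most
\[
\varepsilon_N^2\,\lambda_1^2\,N^{-1}\Big|\sum_{t=1}^Ne^{it\lambda_2}\Big|^2 .
\]
Since $\lambda_1^2|\lambda|^{-a}$ is bounded, $\int_{|\lambda|<1}|\lambda|^{-a}dm_N\to0$. This gives (A6), and it shows that the normalized variance of the LSE tends to $(2\pi)^2f(\pi,\pi)$.

By Theorem 1 for the pair $(g,g)$, $x'\tS^{-1}x$ has a finite positive limit. The matrix $\tS^{-1}$ acts on the first coordinate as the tridiagonal matrix in the proof of Theorem 1(ii). It maps $(1,-1,0,0,\dots)$ to $(\frac32,-\frac74,\frac12,0,\dots)$, whose entries sum to $\frac14\ne0$.

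Consider the set $E=\{|\lambda_1|\le\delta,\ |\lambda_2|\le1/N\}$ with a small fixed $\delta$. On $E$, the image under $\tS^{-1}$ of the second part of $x$ has a transform of modulus at least $c\varepsilon_NN^{1/2}$. The image of the first part has a transform that is $O(1)$ there. Since $a\ge1$, for large $N$ we get
\[
x'\tS^{-1}\Sigma\tS^{-1}x\ge c\,\varepsilon_N^2N\int_E|\lambda|^{-1}d\lambda\ge c\,\varepsilon_N^2\log N\to\infty .
\]
Hence $D_N^2V_N\to\infty$. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.

Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. \emph{Econometrica} 41, 723--732.

Borthagaray, J. P. and Nochetto, R. H. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. \emph{J. Funct. Anal.} 284, 109829.

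Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. \emph{Ann. Statist.} 23, 1029--1047.

Engle, R. F. (1974). Specification of the disturbance for efficient estimation. \emph{Econometrica} 42, 135--146.

Feldheim, N., Feldheim, O. and Muirhead, S. (2026). Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Grenander, U. and Rosenblatt, M. (1957). \emph{Statistical Analysis of Stationary Time Series}. Wiley.

Hirano, T. (2012). Pseudo best estimator by a separable approximation of spatial covariance structures. arXiv:1212.6596.

Holevo, A. S. (1969). On estimates of regression coefficients. \emph{Teor. Veroyatnost. i Primenen.} 14, 78--101.

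Holevo, A. S. (1971). On asymptotic efficiency of pseudo-best estimators. \emph{Theory Probab. Appl.} 16, 516--527.

Ibragimov, I. A. and Rozanov, Yu. A. (1978). \emph{Gaussian Random Processes}. Springer.

Lahiri, S. N. and Robinson, P. M. (2016). Central limit theorems for long range dependent spatial linear processes. \emph{Bernoulli} 22, 345--375.

Rozanov, Yu. A. and Kozlov, M. V. (1969). The asymptotically effective evaluation of regression coefficients. \emph{Dokl. Akad. Nauk SSSR} 188, 37--40.

Samarov, A. and Taqqu, M. S. (1988). On the efficiency of the sample mean in long-memory noise. \emph{J. Time Ser. Anal.} 9, 191--200.

Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152, 176--201.

Yajima, Y. (1988). On estimation of a regression model with long-memory stationary errors. \emph{Ann. Statist.} 16, 791--807.

Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. \emph{Ann. Statist.} 19, 158--177.

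Yajima, Y. and Matsuda, Y. (2008). Asymptotic properties of the LSE of a spatial regression in both weakly and strongly dependent stationary random fields. CIRJE discussion paper, University of Tokyo.
}
\end{document}
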